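# HOW FAR MUON STAYS GRADIENT DESCENT: A GLOBAL FORMULA AND A SHARP LINEAR REGIME FOR THE NOISE-SMOOTHED POLAR MAP

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under isotropic Gaussian gradient noise, the mean Muon direction is $\Psi_s(Y)=\mathbb E\,\mathrm{msgn}(Y+sZ)$, where $Y\in\mathbb R^{m\times n}$ is the gradient and $m\le n$. This map is known to be approximately linear when $\|Y\|_F/s$ is small. We describe it for every $Y$. Each singular value of $\Psi_s(Y)$ equals an explicit one-dimensional integral, up to an error bound with a universal constant and no assumption on shape, rank or conditioning. The order of this bound is attained. We deduce that the linearization error is at most $C\|YY^\top Y\|_F/(s\sqrt n)^3$, which improves the best earlier bound by a factor of order at least $\sqrt m\,n^{3/2}$. The mean Muon step is a gradient step, in relative spectral norm, exactly when $\|Y\|_{\rm op}\ll s\sqrt n$. For square matrices the worst-case condition number of the mean preconditioner jumps from $O(1)$ to order $\sqrt n$ at $\|Y\|_{\rm op}=s\sqrt n$. Finally, we prove the Ornstein–Uhlenbeck prediction for the noise floor of the discrete nonlinear iteration on one-sided least squares, at effective step sizes independent of the dimensions.

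## 1 INTRODUCTION

Muon (Jordan et al., 2024) moves a weight matrix along the polar factor of a gradient estimate. With momentum and weight decay removed, and with Gaussian noise of scale $s>0$, the iteration reads

$$W_{k+1}=W_k-\eta\,\mathrm{msgn}(\nabla F(W_k)+sZ_k),\tag{1}$$

where the $Z_k$ are independent $m\times n$ matrices with i.i.d. $N(0,1)$ entries. Its mean direction at gradient $Y$ is $\Psi_s(Y)=\mathbb E\,\mathrm{msgn}(Y+sZ)$. The central theorem of Anonymous (2026, Theorem 6.1) states that, in fixed dimensions,

$$\Psi_s(Y)=\frac{c_{m,n}}{s}Y+o(\|Y\|_F/s)\quad\text{as }\|Y\|_F/s\to0,\qquad c_{m,n}=\frac{\mathbb E\|Z\|_*}{mn}.\tag{2}$$

Xie (2026, Proposition 3.1) bounds the remainder by $\sqrt{m/6}\,\|Y\|_F^3/s^3$ for $m\le n$. This certifies a dominant linear term when $\|Y\|_F\ll s(mn)^{-1/4}$. The noise has Frobenius norm about $s\sqrt{mn}$, so most noise-dominated gradients lie outside that range. We locate the end of the linear regime and determine the mean direction beyond it.

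**A global formula.** The matrix $\Psi_s(Y)$ has the singular vectors of $Y$. We approximate each of its singular values by an explicit integral. The relative error is $O(1/n)$ for every $Y$ if $m/n$ is bounded away from one. For square and nearly square matrices, the bound also covers the critical case in which the smallest singular value of $Y+sZ$ detaches from zero.

**The linear regime.** We replace (2) by an inequality valid for all $m\le n$, $s$ and $Y$:

$$\Big\|\Psi_s(Y)-\frac{c_{m,n}}sY\Big\|_F\le C\,\frac{\|YY^\top Y\|_F}{(s\sqrt n)^3}.\tag{3}$$

The linear term therefore dominates whenever $\|Y\|_{\rm op}\ll s\sqrt n$. For flat spectra this allows any $\|Y\|_F=o(s\sqrt{mn})$.

**Method.** As a function of $(Y,s^2)$, the map $\Psi_s$ solves the heat equation. We prove a maximum principle for orthogonally equivariant maps, show that the integral formula nearly solves the same equation, and absorb the defect in an explicit barrier.

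**Contributions.**

1. We give a formula for every singular value of $\Psi_s(Y)$, with a uniform error bound (Theorem 4.1).
2. We prove (3), together with matching upper and lower bounds in spectral norm (Theorem 5.1).
3. We identify the exact threshold at which square Muon can begin to precondition strongly (Corollary 5.2).
4. We compute the noise floor of (1) on one-sided least squares, without a diffusion approximation (Theorem 6.2).

## 2 RELATED WORK

**Muon under noise.** Besides (2), Anonymous (2026) derives a local Ornstein–Uhlenbeck model and compares its floor with that of SGD. Xie (2026) gives the remainder bound quoted above. That paper also treats momentum and computes stationary losses for a surrogate in which the nonlinear residual is evaluated on noise alone. Chen et al. (2026, Proposition 3.1) obtain a cubic remainder for square matrices with a dimension-dependent constant. Paquette et al. (2026) derive deterministic risk dynamics for minibatch least squares. Their noise model is different, and their dynamical theorem concerns a ridge-regularized polar map in a proportional limit.

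**Information-plus-noise matrices.** The scalar equation behind our formula is that of Dozier & Silverstein (2007), written in subordination form; see also Capitaine (2013). Hachem et al. (2013) bound the error for bilinear forms of the resolvent, for bounded signals and comparable dimensions. Their bounds deteriorate as the spectral parameter approaches zero, whereas the polar factor involves the resolvent all the way to zero. Our contribution to the formula is the uniform error estimate. The condition $s^2\sum_jy_j^{-2}=1$ on the singular values of $Y$, which appears in Corollary 4.2, is the known spectral boundary for deformed i.i.d. matrices (Bordenave & Capitaine, 2016). Hu et al. (2026) determine the expected least singular value of a shifted square Gaussian matrix up to constants.

**Proof techniques.** Moving the spectral parameter with the noise variance is the method of characteristics (see von Soosten & Warzel, 2019). Our comparison lemma is in the spirit of the tensor maximum principle of Hamilton (1982) and the maximum principle for eigenvector moments of Bourgade & Yau (2017). For very small signals we use a standard second-moment calculation (see Kunisky et al., 2019) and a Haar–Gaussian comparison (see Tropp, 2012).

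## 3 PRELIMINARIES

Transposing if necessary, we assume $m\le n$. Put $\nu=n-m$ and $c=c_{m,n}$. We write $Y=\sum_{i=1}^my_iu_iv_i^\top$ for a singular value decomposition, so that $\mathrm{msgn}(Y)=\sum_{y_i>0}u_iv_i^\top$. Constants denoted by $C$, or implicit in $O(\cdot)$ and $\asymp$, are universal unless stated otherwise.

**Definition 3.1 (Equivariance).** A map $\Phi:\mathbb R^{m\times n}\to\mathbb R^{m\times n}$ is *equivariant* if $\Phi(UXV^\top)=U\Phi(X)V^\top$ for all $U\in O(m)$ and $V\in O(n)$.

**Lemma 3.2 (Diagonal form and slope).** *An equivariant map satisfies $\Phi(Y)=\sum_i\varphi_i(y)u_iv_i^\top$, where the coefficient $\varphi_i(y)=\Phi(\operatorname{diag}y)_{ii}$ is odd in $y_i$, and even and symmetric in the other variables. Moreover, $(3n)^{-1/2}\le c\le n^{-1/2}$.*

Proof: Appendix A.1. The map $\Psi_s$ is equivariant, and we call its coefficients $\psi_i$.

## 4 GAUSSIAN-SMOOTHED MATRIX SIGN: A GLOBAL FORMULA

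For $\omega>0$ and $\mu\ge0$, define

$$q(\omega)=1-\sum_{j=1}^m\frac{s^2}{y_j^2+\omega},\qquad p_\mu(\omega)=\omega q(\omega)-\mu s^2,\qquad d_\mu=\inf\{\omega>0:p_\mu(\omega)>0\}.$$

The function $p_\mu(\omega)/\omega$ increases in $\omega$, and $d_\mu$ is nondecreasing in $\mu$. If we set $y_j=0$ for $j>m$, then $p_\nu(\omega)/\omega=1-s^2\sum_{j\le n}(y_j^2+\omega)^{-1}$. Keeping only the zero entries, or applying Jensen's inequality, gives

$$\max\{\nu s^2,\ ns^2-\|Y\|_F^2/n\}\le d_\nu\le ns^2.\tag{4}$$

Keeping a single term shows that $y_i^2+d_\nu\ge s^2$ for each $i$.

**Theorem 4.1 (Global formula for the smoothed polar map).** *Let*

$$\bar\psi_i=\frac2\pi\int_{d_\nu}^\infty\frac{y_i\sqrt{p_\nu(\omega)q(\omega)}}{(y_i^2+\omega)^2}\,d\omega.$$

*For all $m\le n$, $s>0$, $Y\in\mathbb R^{m\times n}$ and $i\le m$,*

$$|\psi_i-\bar\psi_i|\le\frac{C\,s^2\,y_i}{(y_i^2+d_\nu)^{3/2}}.\tag{5}$$

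*In addition,*

$$\frac{y_i}{\sqrt{y_i^2+(m+n+1)s^2}}\le\psi_i\le\min\{1,\ y_i/s\}.\tag{6}$$

Proof: Appendices A.2–A.5.

If $d_\nu\ge\varepsilon ns^2$, then (5) and (6) give $|\psi_i-\bar\psi_i|\le C\varepsilon^{-3/2}\psi_i/n$ for every $i$, however small $y_i$ is. By (4), this holds for all $Y$ when $m\le(1-\varepsilon)n$. It holds for all shapes when $\|Y\|_F^2\le(1-\varepsilon)n^2s^2$. At the other extreme, $d_\nu=0$, the integral is elementary.

**Corollary 4.2 (Square matrices with a strong signal).** *If $m=n$ and $s^2\sum_jy_j^{-2}\le1$, then*

$$\Big|\psi_i-1+\sum_{j=1}^n\frac{s^2}{(y_i+y_j)^2}\Big|\le\frac{Cs^2}{y_i^2}.$$

Proof: Appendix A.6.

*Remark 4.3 (The order of (5) is attained).* For an invertible square $Y$, we have $\psi_i-\bar\psi_i\sim s^2/(4y_i^2)$ as $s\to0$. For $m=s=1$, the limit of $(\bar\psi_1-\psi_1)/y_1$ at $Y=0$ is asymptotic to $n^{-3/2}/8$. Appendix A.6 contains both calculations.

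## 5 THE LINEAR REGIME AND ITS BOUNDARY

**Theorem 5.1 (Sharp linearization).** *For all $m\le n$ and $s>0$, the following hold.*

*(a) Inequality (3) holds for every $Y$.*

*(b) There is a universal $C_0$ such that every $Y$ with $\|Y\|_{\rm op}\ge C_0s$ satisfies*

$$\frac{\|\Psi_s(Y)-(c/s)Y\|_{\rm op}}{\|(c/s)Y\|_{\rm op}}\asymp\min\Big\{1,\frac{\|Y\|_{\rm op}^2}{ns^2}\Big\}.$$

Proof: Appendix A.7.

By (a), the relative Frobenius error is at most $C\|Y\|_{\rm op}^2/(ns^2)$. The factor $n^{-3/2}$ in (3) cannot be improved for any shape. Indeed, for a rank-one $Y$ of norm $2s/c$, the left side is at least one and the right side is $O(1)$. For square matrices, the gain over the bound of Xie (2026) is of order $n^2$ at rank one and $n^3$ for a flat spectrum.

Outside the linear regime, the mean update is a preconditioned gradient. For invertible square $Y$, write $\Psi_s(Y)=\Pi(Y)Y$ with $\Pi(Y)=\sum_i(\psi_i/y_i)u_iu_i^\top$. Let $\mathcal K_n(\theta)$ be the supremum of the condition number of $\Pi(Y)$ over invertible $Y$ with $\|Y\|_{\rm op}\le\theta s\sqrt n$.

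**Corollary 5.2 (Onset of preconditioning).** *If $0<\theta\le1$, then $\mathcal K_n(\theta)\le2\sqrt3+Cn^{-1/4}$. For every fixed $\theta>1$, we have $\mathcal K_n(\theta)\asymp\sqrt n$, with constants depending only on $\theta$.*

Proof: Appendix A.8. The threshold is asymptotically half the spectral norm of the noise.

## 6 MATRIX QUADRATIC: DISCRETE NOISE FLOOR AND COMPARISON WITH SGD

**Assumption 6.1 (One-sided quadratic).** *With $E=W-W^\star$, the objective is $F(W)=\frac12\langle E,HE\rangle$ or $F(W)=\frac12\langle E,EH\rangle$, where $H$ is symmetric with eigenvalues in $[L/\kappa,L]$ and $L>0$.*

Up to an additive constant, this is a strongly convex objective $\|AWB-C\|_F^2$ with $B=I$ or $A=I$. The effective step size of (1) is $\delta=\eta cL/s$.

**Theorem 6.2 (Noise floor of discrete Muon).** *There is a universal $\delta_0>0$ such that, under Assumption 6.1 with $\kappa^2\delta\le\delta_0$, the iteration (1) started at any $W_0$ satisfies*

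$$\limsup_{k\to\infty}\bigg|\frac{4c}{\eta ms}\cdot\frac1k\sum_{j<k}\mathbb EF(W_j)-1\bigg|\le C\kappa^2\delta.$$

*The ratio of this floor to that of SGD with the matched step $\eta c/s$ is $(1+O(\kappa^2\delta))/(nc^2)$.*

Proof: Appendix A.9.

The values $\eta ms/(4c)$ and $1/(nc^2)$ are those predicted by the diffusion model of Anonymous (2026). The second tends to $9\pi^2/64$ for large square matrices. At this floor, the mean of $\|\nabla F\|_F^2$ is at least of order $\delta s^2mn/\kappa$. An argument that needs $\|\nabla F\|_F\ll s$ is therefore restricted to $\delta\ll\kappa/(mn)$. The condition in Theorem 6.2 does not involve the dimensions.

## 7 LIMITATIONS AND DISCUSSION

The maximum principle uses both the Gaussian law and the isotropy of the noise. We do not treat structured noise, momentum or Newton–Schulz iterations. The universal constants are not computed, so the explicit bound of Xie (2026) may be numerically better for small matrices.

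Theorems 4.1 and 5.1 describe the mean update for any objective. Theorem 6.2 covers only one-sided quadratics, because its moment estimate uses a positivity property that can fail with curvature on both sides. The paper contains no experiments.

## 8 CONCLUSION

Under isotropic Gaussian noise, one integral describes the mean Muon direction from the origin to the noiseless limit. The direction is a scaled gradient while the spectral norm of the gradient is small compared with $s\sqrt{\max(m,n)}$. Within this model, that is the scale against which a rule for switching from Muon to SGD should measure the gradient.

## A PROOFS AND ADDITIONAL DERIVATIONS

Put $\tau=s^2$ and $\mathcal A=\partial_\tau-\frac12\Delta$, where $\Delta$ is the Laplacian in $X\in\mathbb R^{m\times n}$. A *diagonal point* is a matrix $X=\operatorname{diag}y$ with all $y_j\ge0$, and we write $\lambda_j=y_j^2$. At a diagonal point with $y_i>0$, set $[\Phi]_i=\Phi(X)_{ii}/y_i$.

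### A.1 Proof of Lemma 3.2 (diagonal form and slope)

Changing the signs of both row $a$ and column $a$ fixes $\operatorname{diag}y$ and negates every entry $(a,b)$ with $b\ne a$. Hence $\Phi(\operatorname{diag}y)$ is diagonal. Changing the sign of one row gives the parity statements, and permuting rows and columns together gives the symmetry.

The upper bound on $c$ follows from $\|Z\|_*\le\sqrt m\|Z\|_F$. For the lower bound, Hölder's inequality gives

$$\mathbb E\|Z\|_*\ge\frac{(\mathbb E\operatorname{tr}ZZ^\top)^{3/2}}{(\mathbb E\operatorname{tr}(ZZ^\top)^2)^{1/2}}=\frac{mn}{\sqrt{m+n+1}}.\qquad\square$$

### A.2 A comparison principle

**Lemma A.1.** *Let $\Phi(X,\tau)$ be smooth for $\tau>0$ and equivariant in $X$. Suppose that its coefficients $\varphi_i$ are bounded above, and that their positive parts tend to zero locally uniformly as $\tau\downarrow0$. Suppose also that, at diagonal points, $\varphi_i>0$ implies $(\mathcal A\Phi)_{ii}\le0$. Then $\varphi_i\le0$ at every diagonal point, for all $i$ and $\tau$.*

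*Proof.* Let $\chi=1+\|X\|_F^2+(mn+1)\tau$, so that $\mathcal A\chi=1$. Let $\theta$ be the supremum of $\varphi_i/\chi$ over indices, diagonal points and times, and suppose $\theta>0$. By the hypotheses it is attained at some $(i,X,\tau)$ with $\tau>0$. Oddness gives $y_i>0$.

Let $X'$ differ from $X$ in a single entry, by less than $y_i$. Then column $i$ of $X'$ is $y'e_i$, or row $i$ is $y'e_i^\top$, for some $y'>0$. Take a singular value decomposition $X'=\sum_k\sigma_ku_kv_k^\top$. In the first case $y'u_k(i)=\sigma_kv_k(i)$, and in the second $y'v_k(i)=\sigma_ku_k(i)$. In both cases the weights $u_k(i)v_k(i)$ are nonnegative, and their sum is at most one by Cauchy–Schwarz. Therefore

$$\Phi(X',\tau)_{ii}=\sum_k\varphi_k(\sigma,\tau)\,u_k(i)v_k(i)\le\theta\chi(X',\tau).$$

Thus $\Phi_{ii}-\theta\chi$ has a local maximum at $(X,\tau)$ along each coordinate line, including the time axis. It follows that $(\mathcal A\Phi)_{ii}\ge\theta\mathcal A\chi>0$, a contradiction. $\square$

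### A.3 Resolvents under the heat operator

Set

$$r_j=(\lambda_j+\omega)^{-1},\qquad S_k=\sum_{j\le m}r_j^k,\qquad S=S_1,\qquad b(\omega)=\nu+1+2\omega S.$$

With $R=(XX^\top+\omega I)^{-1}$, define $K_\omega=RX$ and $J_\omega=-\partial_\omega K_\omega=R^2X$. Then $[K_\omega]_i=r_i$, $[J_\omega]_i=r_i^2$, and $\mathrm{msgn}(X)=\frac2\pi\int_0^\infty K_{t^2}\,dt$.

**Fixed spectral parameter.** We have $\partial(RX)_{jk}/\partial X_{jk}=R_{jj}-R_{jj}(X^\top RX)_{kk}-(RX)_{jk}^2$. Summing over $j$ and $k$ gives

$$\tfrac12\Delta\log\det(XX^\top+\omega I)=\operatorname{div}K_\omega=(\nu-1)S+\omega S^2+\omega S_2.$$

Differentiating this identity in $X$ and in $\omega$ yields

$$\begin{aligned}
[\tfrac12\Delta K_\omega]_i&=-br_i^2+2\lambda_ir_i^3,\\
[\tfrac12\Delta J_\omega]_i&=\partial_\omega(br_i^2)+6\lambda_ir_i^4,\\
\tfrac12\Delta S&=S^2-bS_2+3S_2-2\omega S_3.
\end{aligned}\tag{7}$$

**Moving spectral parameter.** Let $\mu>0$, $p=p_\mu$ and $d=d_\mu$. The function

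$$p(\omega)=\omega-(m+\mu)\tau+\tau\sum_j\lambda_jr_j$$

is convex, with $p'\le1$ and $p(d)=0$. The function $q=1-\tau S$ is increasing, and $q(d)=\mu\tau/d\in(0,1)$. Since $p(d+x)=(d+x)q(d+x)-dq(d)$, for $x\ge0$ we obtain

$$xq(d+x)\le p(d+x)\le x,\qquad p(d+x)\ge xp'(d)\ge0.\tag{8}$$

From now on $\mu=\nu+1$, and $p,d$ without subscripts refer to this value. In particular $d\ge\max\{\tau,d_\nu\}$. Put $\Lambda_i=\lambda_i+d$.

The product $pq$ has positive derivative on $[d,\infty)$, and there $\omega-(m+n+1)\tau\le pq\le\omega-d$. The lower bound uses $p\tau S\le m\tau$. Hence for each $t\ge0$ the equation $pq=t^2$ has a unique solution $\omega_t\ge d$. It is smooth in $(X,\tau)$, and

$$\omega_0=d,\qquad d+t^2\le\omega_t\le t^2+(m+n+1)\tau.\tag{9}$$

**Lemma A.2.** *Fix $t\ge0$ and evaluate all quantities at $\omega=\omega_t$. There is $a\in[\tau\omega/q,\,2\tau\omega/q]$ such that, with $\beta=a/(1+aS_2)$,*

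$$\frac{\partial\omega}{\partial\lambda_j}=-\beta r_j^2\in[-1,0],\qquad\|\nabla\omega\|_F^2\le6\omega,\qquad\mathcal A\omega=b(\omega)+O(1).$$

*Proof.* Put $z(X,\tau)=S(X,\omega_t)$. The equation $pq=t^2$ is equivalent to

$$\omega=\Omega(z,\tau):=\frac{t^2}{(1-\tau z)^2}+\frac{\mu\tau}{1-\tau z}.$$

Let $a=\Omega_z=(\tau/q)(2\omega-\mu\tau/q)$. This lies in the stated interval because $\mu\tau/q\le\omega$. Implicit differentiation gives the first claim, since $\beta S_2\le1$.

As $\tau/q\le\omega$, we have $\beta\le a\le2\omega^2$. Thus

$$\|\nabla\omega\|_F^2=4\beta^2\sum_j\lambda_jr_j^4\le4\beta^2S_3\le4\beta^2S_2^{3/2}\le4\sqrt\beta\le6\omega.$$

For any smooth $G(X,\omega)$, with primes denoting $\partial_\omega$, the chain rule gives

$$\mathcal A\{G(X,\omega(X,\tau))\}=G'\mathcal A\omega-\tfrac12\Delta G-\tfrac12G''\|\nabla\omega\|_F^2-D_XG'[\nabla\omega].\tag{10}$$

At a diagonal point, $\nabla\omega$ is diagonal and $|(\nabla\omega)_{jj}|\le2y_j$. For $G=S$, the last two terms of (10) are therefore at most $6S_2$ and $8S_2$ in modulus. By (7),

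$$\mathcal Az=-S_2(\mathcal A\omega-b)-S^2+O(S_2).$$

Next, $0\le\Omega_{zz}\le3a\tau/q\le3a^2/\omega$ and $\nabla\omega=a\nabla z$. Hence $\Omega_{zz}\|\nabla z\|_F^2\le18$, and $\mathcal A\omega=\Omega_\tau+a\mathcal Az+O(1)$. Finally, $\Omega_\tau=\mu/q+aS/\tau$, so

$$\Omega_\tau-aS^2=\mu/q+S(2\omega-\mu\tau/q)=\mu+2\omega S=b.$$

Combining these identities gives $(1+aS_2)(\mathcal A\omega-b)=O(1+aS_2)$. $\square$

We now apply (10) to $K$ at $\omega_t$, and to $J$ at $d+x$ for a constant $x\ge0$. By Lemma A.2, the last two terms of (10) contribute $O(r_i^2)$ and $O(r_i^3)$, respectively, to $[\,\cdot\,]_i$. For $K$, the terms containing $b$ cancel by (7), which leaves

$$[\mathcal AK_{\omega_t}]_i=O\big(r_i(\omega_t)^2\big).\tag{11}$$

For $J$ we get $b(d)\,\partial_xr_i^2-\partial_x(br_i^2)+O(r_i^3)$. Since $b(d+x)-b(d)=2(x-p(d+x))/\tau$, this is

$$[\mathcal AJ_{d+x}]_i=-\frac2\tau\,\partial_x\big\{(x-p)r_i^2\big\}+O(r_i^3),\tag{12}$$

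where $p$ and $r_i$ are evaluated at $d+x$.

### A.4 The barrier

With $p$ and $r_i$ again evaluated at $d+x$, define

$$\mathcal B=\frac{2\tau}\pi\int_0^\infty J_{d+x}\frac{dx}{\sqrt x}-\frac{\tau^{3/2}}4J_d,\qquad M_i=\frac2\pi\int_0^\infty\frac{p\,r_i^2}{x^{3/2}}\,dx.$$

The map $\mathcal B$ is equivariant. It is smooth because $J_{d+x}$ and its derivatives in $(X,\tau)$ decay at least as fast as $x^{-2}$, locally uniformly.

**Lemma A.3.** *We have*

$$\tfrac34\tau\Lambda_i^{-3/2}\le[\mathcal B]_i\le\tau\Lambda_i^{-3/2},\qquad\int_0^\infty r_i(\omega_t)^2\,dt\le\pi M_i.$$

*There is a universal $C_1$ such that $[\mathcal A\mathcal B]_i\ge M_i/2$ whenever $\Lambda_i\ge C_1\tau$.*

*Proof.* The first claim follows from $\Lambda_i\ge\tau$ and the identity

$$\frac2\pi\int_0^\infty\frac{dx}{\sqrt x\,(\Lambda+x)^2}=\Lambda^{-3/2}.\tag{13}$$

For the second, integration by parts gives $\int r_i(\omega_t)^2dt=2\int r_i^3\sqrt{pq}\,dx$. Now use $r_i\le1/x$ and the bound $\sqrt{pq}\le p/\sqrt x$ from (8).

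For the third, (12) shows that the first term of $\mathcal B$ contributes

$$\frac2\pi\int_0^\infty\Big(r_i^2-2\partial_x\{(x-p)r_i^2\}\Big)\frac{dx}{\sqrt x}+O(\tau\Lambda_i^{-5/2})=M_i+O(\tau\Lambda_i^{-5/2})$$

to $[\mathcal A\mathcal B]_i$. Here we integrated by parts, and the boundary terms vanish because $0\le x-p\le x$. By (12) at $x=0$, the second term contributes

$$\big(\tfrac18-\tfrac12p'(d)\big)\tau^{1/2}\Lambda_i^{-2}+O(\tau^{3/2}\Lambda_i^{-3}).$$

By (8) and (13), $M_i\ge p'(d)\Lambda_i^{-3/2}\ge p'(d)\tau^{1/2}\Lambda_i^{-2}$. Hence

$$[\mathcal A\mathcal B]_i\ge\tfrac12M_i+\tau^{1/2}\Lambda_i^{-2}\Big(\tfrac18-C\sqrt{\tau/\Lambda_i}\Big).\qquad\square$$

### A.5 Proof of Theorem 4.1 (global formula)

We may assume $y_i>0$. For $0<\varepsilon<1$, put

$$T_0=\frac2\pi\int_\varepsilon^{1/\varepsilon}K_{t^2}\,dt,\qquad T(X,\tau)=\mathbb E\,T_0(X+\sqrt\tau Z),\qquad\bar T=\frac2\pi\int_\varepsilon^{1/\varepsilon}K_{\omega_t}\,dt.$$

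All three maps have spectral norm at most one. By continuity and (9), both $T$ and $\bar T$ tend to $T_0$ locally uniformly as $\tau\downarrow0$. We have $\mathcal AT=0$. By (11) and Lemma A.3, $|[\mathcal A\bar T]_i|\le C_2M_i$ for a universal $C_2$.

The entry $T_{ii}$ vanishes at $y_i=0$. Its derivative in $y_i$ is $\tau^{-1/2}\mathbb E[Z_{ii}T_0(X+\sqrt\tau Z)_{ii}]$, so $|[T]_i|\le\tau^{-1/2}$. Letting $\varepsilon\downarrow0$ in these bounds on $T$ proves the upper bound in (6). By (9), also $0\le[\bar T]_i\le\Lambda_i^{-1/2}\le\tau^{-1/2}$.

Consider

$$\Phi=\pm(T-\bar T)-C_3\mathcal B,\qquad C_3=\max\{2C_2,\ 3C_1^{3/2}\}.$$

If $\Lambda_i\le C_1\tau$, then $[\Phi]_i\le(2-\frac94)\tau^{-1/2}<0$. Otherwise Lemma A.3 gives $[\mathcal A\Phi]_i\le(C_2-C_3/2)M_i\le0$. Lemma A.1 therefore applies for both signs. Letting $\varepsilon\downarrow0$, we obtain

$$\Big|\frac{\psi_i}{y_i}-h_i\Big|\le C_3\tau\Lambda_i^{-3/2},\qquad h_i:=\frac2\pi\int_0^\infty\frac{dt}{\lambda_i+\omega_t}=\frac2\pi\int_d^\infty r_i^2\sqrt{pq}\,d\omega.\tag{14}$$

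The last equality is an integration by parts.

It remains to replace $\nu+1$ by $\nu$. For fixed $\omega>d_\nu$, the function $\mu\mapsto\sqrt{q\,(p_\mu)_+}$ is absolutely continuous. Its derivative is $-\frac\tau2\sqrt{q/p_\mu}$ when $\omega>d_\mu$, and zero when $\omega<d_\mu$. By (8), the former has modulus at most $\frac\tau2(\omega-d_\mu)^{-1/2}$. Fubini's theorem and (13) give

$$0\le\frac{\bar\psi_i}{y_i}-h_i\le\frac\tau2\int_\nu^{\nu+1}(\lambda_i+d_\mu)^{-3/2}d\mu\le\frac\tau2(\lambda_i+d_\nu)^{-3/2}.$$

Together with (14), this proves (5).

For the lower bound in (6), fix $t>0$ and take

$$\Phi=K_{t^2+(m+n+1)\tau}(X)-\mathbb EK_{t^2}(X+\sqrt\tau Z).$$

Since $b\le m+n+1$, (7) gives $[\mathcal A\Phi]_i=(b-m-n-1)r_i^2-2\lambda_ir_i^3\le0$. Apply Lemma A.1 and integrate against $\frac2\pi dt$. $\square$

### A.6 Proof of Corollary 4.2 and Remark 4.3

Under the hypothesis of the corollary, $d_0=0$. Substituting $\omega=t^2$ gives $\bar\psi_i=\frac{4y_i}\pi\int_0^\infty t^2r_i^2(1-\tau S)\,dt$. The corollary follows from (5) and

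$$\int_0^\infty t^2r_i^2\,dt=\frac\pi{4y_i},\qquad\int_0^\infty t^2r_i^2r_j\,dt=\frac\pi{4y_i(y_i+y_j)^2}.$$

The matrix sign is bounded, and it is smooth near an invertible $Y$. Hence $\Psi_s=\mathrm{msgn}+\frac{s^2}2\Delta\,\mathrm{msgn}+o(s^2)$ at $Y$. Integrating the first line of (7) at $\omega=t^2$ gives

$$(\tfrac12\Delta\,\mathrm{msgn})_{ii}=\frac1{4y_i^2}-\sum_j\frac1{(y_i+y_j)^2},$$

which proves the first assertion of the remark.

For $m=s=1$ and $Y\to0$, the ratio $\bar\psi_1/y_1$ tends to

$$\frac2\pi\int_n^\infty\frac{\sqrt{(\omega-n)(1-1/\omega)}}{\omega^2}\,d\omega=n^{-1/2}\Big(1-\frac1{8n}+O(n^{-2})\Big).$$

The ratio $\psi_1/y_1$ tends to $c_{1,n}=\mathbb E\chi_n/n=n^{-1/2}(1-\frac1{4n}+O(n^{-2}))$. $\square$

### A.7 Proof of Theorem 5.1 (sharp linearization)

By scaling, take $s=1$. Let $Y$ be a diagonal point with $\lambda_1$ largest, and put $\bar\lambda=\|Y\|_F^2/m$. Jensen's inequality gives

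$$\bar\lambda\|Y\|_F=\sqrt m\,\bar\lambda^{3/2}\le\|YY^\top Y\|_F.\tag{15}$$

**Step 1: signals that are not very small.** Let $\bar c$ be the common value of the $h_i$ at $Y=0$. Letting $Y\to0$ in (14) and using (2) gives $|c-\bar c|\le Cn^{-3/2}$. Along the segment $\theta\lambda$, $0\le\theta\le1$, Lemma A.2 gives

$$\frac{d}{d\theta}(\theta\lambda_i+\omega_t)=\lambda_i-\beta\sum_j\lambda_jr_j^2.\tag{16}$$

The sequences $\lambda_j$ and $r_j^2$ are oppositely ordered. By Chebyshev's sum inequality, $0\le\beta\sum_j\lambda_jr_j^2\le\beta S_2\bar\lambda\le\bar\lambda$.

If $\bar\lambda\le n/2$, then (4) and (9) give $\omega_t\ge t^2+n/2$ along the whole segment. Hence $|h_i-\bar c|\le Cn^{-3/2}(\lambda_i+\bar\lambda)$, and (14) yields

$$|\psi_i-cy_i|\le Cn^{-3/2}y_i(1+\lambda_i+\bar\lambda).\tag{17}$$

If $\bar\lambda>n/2$, then $\|\Psi_1(Y)-cY\|_F\le\sqrt m+c\|Y\|_F\le C\sqrt m(\bar\lambda/n)^{3/2}$. By (15), these estimates prove (a) whenever $\bar\lambda$ exceeds a fixed positive constant.

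**Step 2: part (b).** The upper bound follows from (17) when $1\le\lambda_1\le n/2$. When $\lambda_1>n/2$, it follows from $\|\Psi_1\|_{\rm op}\le1$.

For the lower bound, take $i=1$ in (16). The right side is at least $\lambda_1/(1+aS_2)\ge0$. If $t^2\ge2n$, then $S\le\frac12$, $a\le4\omega_t$ and $aS_2\le2$, so the right side is at least $\lambda_1/3$. At $Y=0$ we have $\omega_t\le6n$ for $t^2\le3n$. Therefore

$$\bar c-h_1\ge\frac2\pi\int_{\sqrt{2n}}^{\sqrt{3n}}\Big(\frac1{6n}-\frac1{6n+\lambda_1/3}\Big)dt\ge\frac{\min\{n,\lambda_1\}}{Cn^{3/2}}.$$

By (4), $\Lambda_1\ge n$. Thus (14) gives

$$c-\psi_1/y_1\ge n^{-3/2}\big(C^{-1}\min\{n,\lambda_1\}-C\big).$$

This proves the lower bound when $\min\{n,\lambda_1\}\ge n_0$, for a universal $n_0\ge1$. Choose $C_0^2=12n_0$. In the remaining case $n<n_0$, so $cy_1\ge2$ and $cy_1-\psi_1\ge cy_1/2$.

It remains to prove (a) for $\bar\lambda$ below a small universal constant. We split the map into a polynomial and a term that is small in Gaussian mean square.

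**Step 3: polynomial approximation.** The equivariant map with coefficients $y_ih_i$ is

$$\widehat\Psi(X)=\frac2\pi\int_0^\infty J_{d+x}\sqrt{(pq)(d+x)}\,dx.$$

Put $N=n+1$ and $\rho=\sqrt N/4$. We extend $\widehat\Psi$ to complex $X$ with $\|X\|_{\rm op}<\rho$, keeping the ordinary transpose. The eigenvalues $\lambda_j$ of $XX^\top$ then have modulus at most $N/16$.

On the circle $|\omega-N|=N/8$, we have $|p(\omega)-(\omega-N)|\le m/13<N/8$. By Rouché's theorem, $p$ has exactly one zero $d$ inside. It depends holomorphically on $X$ and agrees with the earlier $d$ for real $X$. For $x\ge0$,

$$p(d+x)=x\vartheta,\qquad\vartheta=1-\sum_j\frac{\lambda_j}{(\lambda_j+d)(\lambda_j+d+x)},\qquad|\vartheta-1|<\frac1{10},$$

and $pq=x\vartheta(x\vartheta+\mu)/(d+x)$. Each of $\vartheta$, $x\vartheta+\mu$ and $d+x$ has positive real part. Their principal square roots define a holomorphic $\sqrt{pq}$ of modulus at most $\sqrt{2x}$. Also $\|J_{d+x}\|_{\rm op}\le\rho(x+13N/16)^{-2}$. Hence $\widehat\Psi$ is holomorphic on the ball, with $\|\widehat\Psi\|_{\rm op}\le C$.

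By Cauchy's estimate, its homogeneous part of degree $k$ has spectral norm at most $C(\|X\|_{\rm op}/\rho)^k$. Let $P$ be its Taylor polynomial of degree $n$, which is equivariant. For every real $X$,

$$\|\Psi_1(X)-P(X)\|_{\rm op}\le C/n+C(2\|X\|_{\rm op}/\rho)^n.\tag{18}$$

When $\|X\|_{\rm op}\le\rho/2$, this follows from (14) and the geometric tail of the series. Otherwise it follows by bounding $\Psi_1$ and $P$ separately.

The Gaussian norm bound $\mathbb P(\|Z\|_{\rm op}>2\sqrt n+u)\le2e^{-u^2/C}$ (Vershynin, 2018, Section 7.3) provides a universal $\sigma\in(0,1]$ with $(\mathbb E\|\sigma Z\|_{\rm op}^{2n})^{1/(2n)}\le\rho/4$. Define

$$f(Y)=\mathbb EP(\sigma Y+\sigma Z),\qquad\Gamma(X)=\Psi_1(\sigma X)-P(\sigma X).$$

With $s_0=\sqrt{1+\sigma^{-2}}$, addition of independent Gaussians and (18) give

$$\Psi_1(Y/s_0)=f(Y)+\mathbb E\Gamma(Y+Z),\qquad\mathbb E\|\Gamma(Z)\|_F^2\le Cm/n^2.\tag{19}$$

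Since $s_0$ is universal, it suffices to show that, for small $\bar\lambda$, each summand differs from its linear part by at most $Cn^{-3/2}\|YY^\top Y\|_F$.

**Step 4: the polynomial term.** By Minkowski's inequality and the choice of $\sigma$, we have $\|f(Y)\|_{\rm op}\le C$ for complex $Y$ with $\|Y\|_{\rm op}\le\rho/4$. By Lemma 3.2, the coefficients of $f$ are $y_if_i(\lambda)$, where $f_i$ is a polynomial symmetric in the $\lambda_j$ with $j\ne i$. The maximum modulus principle gives $|f_i|\le Cn^{-1/2}$ on the polydisc $|\lambda_j|\le\rho^2/16$.

The linear part of $f_i$ has the form $\alpha\lambda_i+\alpha'\sum_{j\ne i}\lambda_j$, and Cauchy's estimate gives $|\alpha|+(m-1)|\alpha'|\le Cn^{-3/2}$. For small $\bar\lambda$ we have $\lambda_1\le\|Y\|_F^2\le\rho^2/32$, so the higher-degree terms total at most $Cn^{-5/2}\lambda_1^2$. Thus

$$\|f(Y)-Df(0)[Y]\|_F\le Cn^{-3/2}\big(\|YY^\top Y\|_F+\bar\lambda\|Y\|_F+\lambda_1^2\|Y\|_F/n\big).$$

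The last summand is at most $y_1^3$. By (15), this is the required bound.

**Step 5: the small term.** Let $OX=UXV^\top$, with $U,V$ independent and Haar distributed. Fix $D$ with $\|D\|_F=1$. Equivariance and the Gaussian shift formula give

$$\big\langle D,\ \mathbb E\Gamma(Y+Z)-\mathbb E[\Gamma(Z)\langle Y,Z\rangle]\big\rangle=\mathbb E\langle\Gamma(Z),G(Z)\rangle,\tag{20}$$

where

$$G(Z)=\mathbb E_O\Big[OD\,\big(e^{\langle OY,Z\rangle-\|Y\|_F^2/2}-\langle OY,Z\rangle\big)\Big].$$

Put $\xi=\langle Y,OY\rangle$. Expand $\|G\|_F^2$ with two independent copies of $O$ and integrate over $Z$. Since $-O$ has the law of $O$,

$$\mathbb E\|G\|_F^2=\mathbb E[\langle D,OD\rangle(e^\xi-\xi)]=\mathbb E[\langle D,OD\rangle(\sinh\xi-\xi)]\le\frac{\|\sinh\xi-\xi\|_{L^2}}{\sqrt{mn}}.$$

The last step uses $\mathbb E\langle D,OD\rangle^2=1/(mn)$.

Realize $U$ and $V$ as the polar factors of independent square Gaussian matrices $Z'$ and $Z''$. Then $\mathbb E[Z'\mid U]=mc_{m,m}U$ and $\mathbb E[Z''\mid V]=nc_{n,n}V$. Set $w=\|Y\|_F^2/\sqrt{mn}\le\bar\lambda$. For $k\ge2$, Jensen's inequality and Lemma 3.2 give

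$$\|\xi\|_{L^k}\le\frac3{\sqrt{mn}}\Big\|\sum_{i,j\le m}y_iy_jZ'_{ij}Z''_{ij}\Big\|_{L^k}\le3kw.$$

Here we used that the $L^k$ norm of a Gaussian polynomial of degree two is at most $k-1$ times its $L^2$ norm (Janson, 1997, Theorem 5.10). For $w\le1/(12e)$, it follows that

$$\|\sinh\xi-\xi\|_{L^2}\le\sum_{k\ge3}\frac{(6kw)^k}{k!}\le Cw^3.$$

By Cauchy–Schwarz and (19), the square of (20) is at most

$$C\,\frac m{n^2}\cdot\frac{w^3}{\sqrt{mn}}=\frac{Cm^2\bar\lambda^3}{n^4}\le\frac{C\|YY^\top Y\|_F^2}{n^3}.$$

Taking the supremum over $D$ completes the proof. $\square$

### A.8 Proof of Corollary 5.2 (onset of preconditioning)

Take $s=1$, and suppose first that every $y_j^2\le n$. Then $q(\omega)\le\omega/(n+\omega)$, so

$$\frac{\bar\psi_i}{y_i}\le\frac2\pi\int_0^\infty\frac{d\omega}{\sqrt\omega\,(n+\omega)}=\frac2{\sqrt n}.$$

Let $\Lambda=y_i^2+d_0$, so that $\Lambda\ge\max\{1,d_0\}$. Since $q(d_0)\ge0$,

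$$\frac1\Lambda\le1-\frac{n-1}{n+d_0}\le\frac{2\Lambda}n.$$

Hence $\Lambda\ge\sqrt{n/2}$. Now (5) and (6) give

$$(3n+1)^{-1/2}\le\psi_i/y_i\le2n^{-1/2}+Cn^{-3/4},$$

which proves the first claim.

For $\theta>1$, take $y_1=\dots=y_{n-1}=\theta\sqrt n$ and $y_n=u$, where $u$ is a large constant depending on $\theta$. For large $n$ this matrix is admissible, and $\sum_jy_j^{-2}\le\theta^{-2}+u^{-2}\le1$. Corollary 4.2 gives

$$\psi_n\ge1-\theta^{-2}-C/u^2\ge(1-\theta^{-2})/2.$$

Since $\psi_1/y_1\le1/(\theta\sqrt n)$, the condition number is at least of order $\sqrt n$. The upper bound $\mathcal K_n(\theta)\le\sqrt{(\theta^2+3)n}$ follows from (6). $\square$

### A.9 Proof of Theorem 6.2 (noise floor of discrete Muon)

Dividing $F$ by $s$, we may take $s=1$. Write $E_k=W_k-W^\star$ and $g_k=\nabla F(W_k)$, and let $y_i$ denote the singular values of $g_k$. Put $\ell=\eta L\le\sqrt{3n}\,\delta$. Then $\|g_{k+1}-g_k\|_{\rm op}\le\ell$.

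**A sixth-moment bound.** Expand $\operatorname{tr}(g_{k+1}g_{k+1}^\top)^4$ in the increment $g_{k+1}-g_k$. The conditional mean of the linear term is $-8\eta\sum_iy_i^7\psi_i\,u_i^\top Hu_i$, with $v_i$ in place of $u_i$ if $H$ acts on the right. By Hölder's inequality for Schatten norms, a term containing $j\ge2$ increments has modulus at most $\ell^j\sum_iy_i^{8-j}$. So $\mathcal V_k=\mathbb E\operatorname{tr}(g_kg_k^\top)^4$ satisfies

$$\mathcal V_{k+1}-\mathcal V_k\le\mathbb E\sum_i\Big[-\frac{8\ell}\kappa y_i^7\psi_i+C_4\ell^2(y_i^6+\ell^6)\Big].$$

Let $\gamma=C_4\kappa\ell/(2\sqrt n)$. Then $\gamma\le C\kappa\delta\le1$ if $\delta_0$ is small. When $y_i^2\ge\gamma n$, (6) gives $y_i\psi_i\ge\gamma\sqrt n/2$, and hence $8\ell y_i\psi_i/\kappa\ge2C_4\ell^2$. For every $y_i$, the bracket is therefore at most $C_4\ell^2(-y_i^6+2(\gamma n)^3+\ell^6)$. This gives

$$\mathcal V_{k+1}-\mathcal V_k\le C_4\ell^2\big(-\mathbb E\|g_kg_k^\top g_k\|_F^2+Cm(\kappa\delta n)^3\big).$$

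In particular $\mathcal V_k$ grows at most linearly, so $\mathbb E\|E_k\|_F^2=o(k)$. Put $\mathcal R_k=\Psi_1(g_k)-cg_k$. Summing the last inequality and applying (3), we obtain

$$\limsup_{k\to\infty}\frac1k\sum_{j<k}\mathbb E\|\mathcal R_j\|_F^2\le Cm(\kappa\delta)^3.\tag{21}$$

**The floor.** Almost surely, each polar factor in (1) has squared Frobenius norm $m$. Since $\langle E_j,g_j\rangle=2F(W_j)$,

$$\mathbb E\|E_{j+1}\|_F^2-\mathbb E\|E_j\|_F^2=\eta^2m-4\eta c\,\mathbb EF(W_j)-2\eta\,\mathbb E\langle E_j,\mathcal R_j\rangle.\tag{22}$$

Let $x_k=\frac{4c}{\eta mk}\sum_{j<k}\mathbb EF(W_j)$. The inequality $\|E\|_F^2\le2\kappa F/L$ gives

$$\frac1k\sum_{j<k}\mathbb E\|E_j\|_F^2\le\frac{\kappa\eta^2m\,x_k}{2\delta}.$$

Average (22) over $j<k$, and apply Cauchy–Schwarz with (21). For large $k$,

$$|x_k-1|\le C\kappa^2\delta\sqrt{x_k}+o(1).$$

For small $\delta_0$ this forces $\limsup x_k\le2$, and the first claim follows.

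SGD with step $\eta'=\eta c/s$ splits into $mn$ scalar linear recursions. A mode of curvature $h\le L$ has limiting expected loss $\eta's^2/(4-2\eta'h)$, where $\eta'h\le\delta$. The SGD floor is thus $\frac14\eta csmn(1+O(\delta))$, which gives the stated ratio. $\square$
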